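# Near-Optimal Discovery of Graph Fact Checking Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph fact checking rules (GFCs) use graph patterns to predict missing facts in a knowledge graph. Lin, Song, Wu, and Pi select $k$ such rules to maximize a rounded coverage score. They obtain ratio $\frac12-\epsilon$ in one pass and $1-\frac1e$ by spawning patterns on demand. These ratios are optimal for general monotone submodular functions, but we show that this score admits much better ones. Our ratios assume that the rounding constant of the score is at most one seventh of the support threshold. First, one pass in any order, storing $k$ rules, achieves $0.88$. Second, if the stream has known length and uniformly random order, one pass storing $O(k)$ rules achieves $1-6.2/\sqrt k$ in expectation. Third, if candidates grow from smaller candidates and significance is antimonotonic, a swapping algorithm achieves $1-\epsilon-1.6/\sqrt k$ after extending $O(k\log\frac1\epsilon)$ patterns, and leads to a polynomial-time approximation scheme. Finally, ratio $1-1/(30\sqrt k)$ is NP-hard. For $k$ divisible by 4, a one-pass algorithm that sees only an arbitrarily ordered stream of $m$ rules needs $\Omega(m/k)$ bits to reach $0.983$.

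Additional Key Words and Phrases: Fact checking, graph pattern mining, streaming algorithms, submodular maximization

## 1 INTRODUCTION

Fact checking asks whether a triple that is absent from a knowledge graph is nevertheless true. A GFC answers by testing whether the two entities of the triple match a graph pattern. Since patterns are numerous, Lin et al. [16] select $k$ rules that jointly maximize a score built from significance and diversity. Their main result [16, Theorem 4.3] is a single-pass algorithm with ratio $\frac12-\epsilon$. A second algorithm [16, Theorem 4.5] has ratio $1-\frac1e$.

Both ratios come from submodularity. The score, however, is a weighted sum of square roots, and each rule adds at most 1 under each root. The following example shows how much a generic ratio leaves unexplained.

*Example 1.* One DBpedia setting in [16] has 15,000 true facts, support threshold $0.1$, and $k=200$. For a small rounding constant, every admissible rule then has rounded significance at least $\tanh(3000)$ (Lemma 4.1). The significance term is therefore essentially $\sqrt{200}\approx14.1$ for every choice of rules, and the diversity term lies between $0$ and $\sqrt{200}$. Thus any 200 admissible rules come close to half of the optimum. A useful guarantee must control the loss in diversity.

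This raises a question: how close to the optimum can GFC discovery come, in one pass and in polynomial time?

**Contributions.** We keep the score of [16] unchanged. Let OPT denote its maximum. The ratios below require the rounding constant $\delta$ to be at most $\sigma/7$, where $\sigma$ is the support threshold. The additive bounds do not.

*One pass in any order.* We raise the ratio from $\frac12-\epsilon$ to $0.88$, using $k$ stored rules and $O(\log k)$ time per rule beyond verification (Theorem 4.4). The algorithm simply keeps the rules of largest support. Its guarantee relies on the saturation seen in Example 1.

*One pass in random order.* If the stream has known length and uniformly random order, one pass with $O(k)$ stored rules has expected score at least $\mathrm{OPT}-6$, and hence ratio $1-6.2/\sqrt k$ (Theorem 4.5). The additive loss is independent of $k$, the number of facts, and the number of patterns.

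*Spawning with swaps.* Suppose that candidates grow from smaller candidates and that significance is antimonotonic, as in the generator of [16]. We obtain score $(1-\epsilon)\mathrm{OPT}-\frac32$ by extending $O(k\log\frac1\epsilon)$ patterns and verifying each pattern at most once (Theorem 4.7). This leads to ratio $1-\epsilon$ for every $k$, in polynomial time for fixed $\epsilon$ (Corollary 4.9).

*Lower bounds.* Ratio $1-1/(30\sqrt k)$ is NP-hard (Theorem 5.2), so the order $1/\sqrt k$ of our errors is optimal. In arbitrary order, a small-memory algorithm that sees only the stream cannot reach $0.983$ (Theorem 5.3), so Theorem 4.5 needs an assumption on the order.

**Related work.** We group earlier results by topic.

*Streaming submodular maximization.* The algorithm of [16] specializes sieve streaming [4], whose memory was later reduced to $O(k/\epsilon)$ elements [12]. Feldman et al. [10] showed that exceeding $\frac12$ on a stream of length $m$ requires $\Omega(m/k^3)$ memory, even for coverage functions. In random order the optimal general ratio is $1-\frac1e$ [3, 17], and it can now be approached in the secretary model for large $k$ [1]. We pass both barriers by using the form of the GFC score.

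*Concave coverage.* The diversity term follows Lin and Bilmes [15]. For square roots of coverage counts, the optimal offline ratio is about $0.773$ [6], and a faster algorithm appeared recently [8]. Bai et al. [5] use gradient ascent and rounding for a wider class of functions. Their offline guarantees depend on the weights and can tend to 1 as $k$ grows. Our bounds need no lower bound on the weights. They are additive, and the significance term converts them into ratios.

*Techniques.* Keeping the $k$ most frequent patterns under a rising threshold is standard [11]. Our random-order potential adapts the drift-plus-penalty method [19], and is related to online convex programming in random order [2]. Local search is known to become near-optimal for large budgets in experimental design [18], where the error depends on the dimension. Searching only among extensions of selected patterns is an idea of [16]. Reductions from INDEX are standard for streaming lower bounds; see [10].

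## 2 RULES WITH GRAPH PATTERNS

We recall the notions from [16] that the proofs use.

**Patterns and rules.** A knowledge graph $G$ is a directed graph with labeled nodes and edges. Fix a target triple pattern $r(x,y)$. A *pattern* $P$ is grown from two anchored nodes, labeled $x$ and $y$, by attaching one edge at a time. It has at most $b$ edges and contains no copy of $r(x,y)$. The pattern with no edges is the *root*. Each other pattern defines a GFC $\varphi:P\to r(x,y)$, and we identify the two.

A rule *covers* a fact if the two entities of the fact match the anchors under the matching relation of [16]. Adding an edge to a pattern can only shrink the set of covered facts [16, Lemma 3.1].

**Costs.** Let $\tau$ be the time to *verify* a pattern, that is, to compute its covered facts and its statistics. The bound in [16] is $\tau=O((b+|\Gamma_b|)^2)$, where $\Gamma_b$ is the $b$-hop neighborhood of the training facts. Let $D$ bound the number of one-edge extensions of a pattern. Then $D=O(b^2\mathcal T)$, where $\mathcal T$ is the number of triple patterns in $G$. As in [16], the generator recognizes duplicate patterns, and arithmetic operations have unit cost.

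## 3 MEASURING SETS OF RULES

**Support and significance.** The training facts for $r(x,y)$ consist of true facts $\Gamma^+$ and false facts $\Gamma^-$. Put $N=|\Gamma^+|$. Let $A_\varphi\subseteq\Gamma^+$ be the true facts covered by $\varphi$. Its *support* is $p_\varphi=|A_\varphi|/N$. Let $n_\varphi$ be the fraction of false facts that it covers. For a small constant $\delta>0$, its *rounded significance* is

$$w_\varphi=\tanh\big(2N\max\{K(p_\varphi,\delta),K(\delta,n_\varphi)\}\big),\qquad K(\alpha,\beta)=\alpha\ln\frac\alpha\beta+(1-\alpha)\ln\frac{1-\alpha}{1-\beta},$$

where $\tanh(\infty)=1$.

**Rounded coverage.** The score of a set $S$ of rules is

$$f(S)=\Big(\sum_{\varphi\in S}w_\varphi\Big)^{1/2}+\mathsf{div}(S),\qquad \mathsf{div}(S)=\frac1N\sum_{t\in\Gamma^+}\Big(\sum_{\varphi\in S:\,t\in A_\varphi}p_\varphi\Big)^{1/2}.$$

**Problem statement.** Let $\mathcal C$ be a family of at least $k$ *candidates*, each meeting a support threshold $\sigma>0$ and a confidence threshold. We seek a $k$-subset of $\mathcal C$ that maximizes $f$, and write OPT for the maximum. A stream presents every candidate once, possibly among patterns that fail the thresholds.

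**Assumptions.** Each result states which of the following it uses.

- **(A1)** $\delta\le\sigma/7$.
- **(A2)** Every candidate can be reached from the root by one-edge extensions through candidates.
- **(A3)** Extending a candidate to another candidate does not increase $w$.

The analysis in [16, Lemma 4.1] assumes $\delta\ll\min\{p_\varphi,n_\varphi\}$ and derives (A3). Assumption (A1) makes the support part of that condition quantitative. Assumption (A2) holds for the family produced by the generator of [16], which discards a failing pattern before extending it. It also holds for the family of all sufficiently supported patterns when there is no confidence threshold.

## 4 COMPUTING NEAR-OPTIMAL TOP-*K* GFCS

We first establish properties of the score and then give three algorithms.

### 4.1 Properties of Rounded Coverage

LEMMA 4.1 [SATURATION]. *Under (A1), every candidate satisfies $w_\varphi\ge\tanh(2|A_\varphi|)\ge\tanh2$. Hence the significance term of any $k$ candidates lies in $[0.9818\sqrt k,\sqrt k]$.*

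PROOF. Write $p=p_\varphi$ and $u=p/\delta\ge7$. The inequality $\ln s\ge1-1/s$ gives $(1-p)\ln\frac{1-p}{1-\delta}\ge\delta-p$. Therefore

$$K(p,\delta)\ge p\,(\ln u-1+1/u)\ge p,$$

since $\ln u-1+1/u$ increases for $u\ge1$ and exceeds 1 at $u=7$. Finally, $Np=|A_\varphi|\ge1$ and $\sqrt{\tanh2}>0.9818$. □

LEMMA 4.2 [DIVERSITY AND SUPPORT]. *For a set $S$ of $k$ candidates, put $q(S)=(\frac1k\sum_{\varphi\in S}p_\varphi^2)^{1/2}$. Then*

$$\sqrt k\,q(S)^{3/2}\le\mathsf{div}(S)\le\sqrt k\,q(S).$$

PROOF. Write $q=q(S)$, and let $z_t$ be the quantity under the root for fact $t$. The average of $z_t$ is $\sum_{\varphi\in S}p_\varphi^2=kq^2$, so Jensen's inequality gives the upper bound. Also $z_t\le\sum_{\varphi\in S}p_\varphi\le kq$, which implies $\sqrt{z_t}\ge z_t/\sqrt{kq}$. Averaging gives the lower bound. □

**Vector form.** Index coordinates by $\{0\}\cup\Gamma^+$, with weights $\pi_0=1$ and $\pi_t=1/N$. The weights sum to 2. Associate with $\varphi$ the vector $a_\varphi$ given by $a_\varphi(0)=w_\varphi$ and $a_\varphi(t)=p_\varphi\mathbf 1[t\in A_\varphi]$. All its entries lie in $[0,1]$. With $z_S=\sum_{\varphi\in S}a_\varphi$ and $F(z)=\sum_j\pi_j\sqrt{z(j)}$, we have

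$$f(S)=F(z_S)\le2\sqrt{|S|}.$$

Define the marginal gain of any rule, and the marginal loss of a rule in $S$, by

$$\mathsf{mg}(\varphi,S)=F(z_S+a_\varphi)-F(z_S),\qquad \mathsf{ml}(\varphi,S)=F(z_S)-F(z_S-a_\varphi).$$

If $\varphi\in S$, the gain counts a second copy of $\varphi$, and concavity gives $\mathsf{mg}(\varphi,S)\le\mathsf{ml}(\varphi,S)$. In all cases $0\le\mathsf{mg}(\varphi,S)\le2$.

The next lemma takes the place of submodularity in our analysis. Up to additive constants, it charges only half of $f(S)$ in each of its two inequalities when $c=1$.

LEMMA 4.3 [GAINS AND LOSSES]. *For any sets of rules $S,O$ and any $c>0$,*

$$\sum_{o\in O}\mathsf{mg}(o,S)\ge c\,f(O)-\frac{c^2}2\big(f(S)+1\big),\tag{1}$$

$$\sum_{\varphi\in S}\mathsf{ml}(\varphi,S)\le\frac12f(S)+1.\tag{2}$$

PROOF. Fix a coordinate $j$, and write $z=z_S(j)$ and $z^*=z_O(j)$.

(1) Put $u=\sqrt{z+1}-\sqrt z$. By concavity, $\sqrt{z+a}-\sqrt z\ge au$ for $a\in[0,1]$. The gains in this coordinate thus total at least $z^*u$. By the AM–GM inequality and $1/u=\sqrt{z+1}+\sqrt z\le2\sqrt z+1$,

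$$z^*u\ge c\sqrt{z^*}-\frac{c^2}{4u}\ge c\sqrt{z^*}-\frac{c^2}4(2\sqrt z+1).$$

Summing with the weights $\pi_j$ gives (1).

(2) We may assume $z>0$. For $s\in[0,1]$ we have $\sqrt{1-s}\ge1-s/2-s^2/2$; with $v=\sqrt{1-s}$, this is $v(1-v)^2(2+v)\ge0$. Hence, for $0\le a\le z$,

$$\sqrt z-\sqrt{z-a}\le\frac a{2\sqrt z}+\frac{a^2}{2z^{3/2}}.$$

Moreover, $\sum_{\varphi\in S}a_\varphi(j)^2\le\min\{z,z^2\}\le z^{3/2}$. The losses in this coordinate therefore total at most $\sqrt z/2+1/2$. Summing with the weights gives (2). □

### 4.2 Stream-Based Discovery in Any Order

THEOREM 4.4. *Under (A1), there is a deterministic algorithm for top-$k$ GFC discovery such that*

1. *its ratio is at least $0.88$ for every $k$ and every stream order, and at least $0.89$ if every candidate covers two or more true facts;*
2. *it makes one pass, stores $k$ rules, and has update cost $\tau+O(\log k)$; and*
3. *under (A2), when it directs a levelwise generator, it stops after verifying at most $(1+(b-1)k)D$ patterns.*

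**Algorithm.** GFC_heap maintains a heap of $k$ candidates keyed by support. Once the heap is full, a new candidate replaces the minimum if its support is strictly larger. A levelwise generator starts with the extensions of the root. After level $i<b$, it extends only those $i$-edge patterns that are then in the heap. Item 2 and the count in item 3 follow directly.

**Early termination.** We check that the pruning is safe. Suppose a candidate $o$ is never generated. On a chain from the root to $o$ given by (A2), let $\psi$ be the last generated candidate. Since $\psi$ was not extended, it was outside the heap at the end of its level. The heap was then full, with minimum at least $p_\psi\ge p_o$. This minimum never decreases. Thus, with or without pruning, the output $S$ consists of $k$ candidates of largest support.

**Approximation ratio.** Let $O$ be optimal and put $s=\sqrt{q(S)}$. Since $q(O)\le q(S)$, Lemmas 4.1 and 4.2 give

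$$\frac{f(S)}{\mathrm{OPT}}\ge\frac{0.9818+s^3}{1+s^2}.$$

For $c>0$, the maximum of $cs^2-s^3$ over $s\ge0$ is $4c^3/27$. For $c=0.88$ this is below $0.1010$, which is less than $0.9818-0.88$. The ratio is therefore at least $0.88$.

If every candidate covers two true facts, we may replace $0.9818$ by $0.9996<\sqrt{\tanh4}$. Then $4(0.89)^3/27<0.1045<0.9996-0.89$. This proves Theorem 4.4. □

### 4.3 Stream-Based Discovery in Random Order

Shuffling the stream reduces the loss to an absolute constant.

THEOREM 4.5. *Suppose that $m$ patterns arrive in uniformly random order and that $m$ is known. There is a single-pass algorithm that stores at most $3k$ rules and $O(N)$ numbers, has update cost $\tau+O(N)$, and returns $k$ candidates $T$ with*

$$\mathbb E f(T)\ge\mathrm{OPT}-6.$$

*Under (A1), its expected ratio is at least $1-6.2/\sqrt k$.*

**Algorithm.** GFC_pace aims to hold $ik/m$ rules after $i$ arrivals. It raises its acceptance threshold when it is ahead of this schedule and lowers it when it is behind.

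```
Algorithm GFC_pace
Input:  integer k, stream φ_1, ..., φ_m.
Output: k rules.
1. S := ∅;
2. for i := 1 to m do
3.     verify φ_i;
4.     if k·sqrt(i/m)·mg(φ_i, S) ≥ 2(|S| − ik/m) + 1 then S := S ∪ {φ_i};
5. return a uniformly random k-subset of S;
```

A pattern that fails a threshold is treated as a dummy with vector zero. We also save the first $k$ candidates, and use them at the end to replace any dummies in the output. Since $f$ is monotone, the dummies do not change OPT, and replacing them cannot lower the score. Maintaining $z_S$ makes line 4 take $O(N)$ time.

The analysis needs the unread part of an optimal solution to remain representative of the whole.

LEMMA 4.6 [SAMPLING]. *Let $O$ be a set of $k$ of the $m$ patterns, and let $R$ be a uniformly random set of $h\ge1$ patterns. Put $\ell=kh/m$ and $M=\max\{\ell,|O\cap R|\}$. Then*

$$\mathbb E\,\frac{f(O\cap R)}{\sqrt M}\ge\frac{f(O)}{\sqrt k}-\frac3{2\sqrt\ell}.$$

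PROOF. Let $Y=\sum_{o\in O\cap R}c_o$ for constants $c_o\in[0,1]$, and suppose that $\mu=\mathbb EY>0$. The membership indicators have nonpositive covariances, so $\operatorname{Var}Y\le\mu$. Consequently,

$$\mathbb E(Y-\mu)^+=\mathbb E(\mu-Y)^+=\tfrac12\mathbb E|Y-\mu|\le\tfrac12\sqrt\mu.$$

Since $\sqrt\mu-\sqrt Y\le(\mu-Y)^+/\sqrt\mu$, we get $\mathbb E\sqrt Y\ge\sqrt\mu-\frac12$. This also holds when $\mu=0$. Applying it to every coordinate gives

$$\mathbb Ef(O\cap R)\ge\sqrt{h/m}\,f(O)-1.$$

Next take $Y=|O\cap R|$, whose mean is $\ell$. From $\sqrt M-\sqrt\ell\le(Y-\ell)^+/(2\sqrt\ell)$ we get $\mathbb E(\sqrt M-\sqrt\ell)\le\frac14$. Finally, $f(O\cap R)\le2\sqrt M$ implies

$$\frac{f(O\cap R)}{\sqrt M}\ge\frac{f(O\cap R)-2(\sqrt M-\sqrt\ell)}{\sqrt\ell}.$$

Taking expectations proves the lemma. □

**Size of the solution.** Let $S_i$ be the set after step $i$. Put $\rho=k/m\le1$ and $d_i=|S_i|-i\rho$.

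An acceptance does not decrease $d_i$, and a rejection at step $i$ implies $d_i>-\frac12$. Since $d_0=0$, we have $d_i>-\frac12$ throughout. As $d_m$ is an integer, $|S_m|\ge k$, so line 5 is well defined.

The left side of the test in line 4 is at most $2k$. An acceptance thus requires $|S_{i-1}|\le2k-\frac12$, and so $|S_i|\le2k$. This proves the space bound.

**The potential.** Put $\beta_i=\sqrt{i\rho}$ and

$$\Psi_i=\beta_if(S_i)-\frac{d_i^2}{\sqrt k}.$$

Accepting $\varphi_i$ rather than rejecting it changes $\Psi_i$ by

$$\beta_i\,\mathsf{mg}(\varphi_i,S_{i-1})-\frac{2(|S_{i-1}|-i\rho)+1}{\sqrt k}.$$

Line 4 therefore makes the choice that maximizes $\Psi_i$. We may bound $\Psi_i$ from below by analyzing any other decision at step $i$, including one that knows an optimal set $O$.

Condition on the first $i-1$ arrivals, and abbreviate $S=S_{i-1}$ and $d=d_{i-1}$. Let $R_i$ be the set of the $h_i=m-i+1$ unread patterns. Put

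$$O_i=O\cap R_i,\qquad \ell_i=\rho h_i,\qquad M_i=\max\{\ell_i,|O_i|\}.$$

Give each member of $O_i$ acceptance probability $\ell_i/M_i$. Give the other members of $R_i$ probabilities that bring the total to exactly $\ell_i$. This is possible because $\ell_i\le h_i$.

Let $X$ indicate that $\varphi_i$ is accepted under these probabilities. Since $\varphi_i$ is uniform in $R_i$, we have $\mathbb EX=\rho$. Hence

$$\mathbb E(d+X-\rho)^2=d^2+\rho(1-\rho)\le d^2+\rho.$$

Gains are nonnegative, so inequality (1) with $c=\sqrt{M_i}/\beta_i$ gives

$$\beta_i\,\mathbb E\big[X\,\mathsf{mg}(\varphi_i,S)\big]\ge\frac{\beta_i\rho}{M_i}\sum_{o\in O_i}\mathsf{mg}(o,S)\ge\rho\,\frac{f(O_i)}{\sqrt{M_i}}-\frac{\rho}{2\beta_i}\big(f(S)+1\big).$$

Now observe that

$$\beta_i-\beta_{i-1}=\frac\rho{\beta_i+\beta_{i-1}}\ge\frac\rho{2\beta_i}.$$

The growth of $\beta_i$ thus pays for the negative multiple of $f(S)$. Combining the last three displays,

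$$\mathbb E[\Psi_i-\Psi_{i-1}\mid\varphi_1,\dots,\varphi_{i-1}]\ge\rho\,\frac{f(O_i)}{\sqrt{M_i}}-(\beta_i-\beta_{i-1})-\frac\rho{\sqrt k}.\tag{3}$$

**Approximation ratio.** The right side of (3) does not involve $S$. Unconditionally, $R_i$ is a uniformly random $h_i$-subset, so Lemma 4.6 applies. We have $\Psi_0=0$, $\beta_m=\sqrt k$, and

$$\sum_{i=1}^m\frac\rho{\sqrt{\ell_i}}=\sqrt\rho\sum_{h=1}^m\frac1{\sqrt h}\le2\sqrt k.$$

Summing (3) gives $\mathbb E\Psi_m\ge\sqrt k\,\mathrm{OPT}-3\sqrt k-\sqrt k-\sqrt k$. Equivalently,

$$\mathbb E\big[f(S_m)-d_m^2/k\big]\ge\mathrm{OPT}-5.\tag{4}$$

It remains to account for line 5. Fix $S_m$, whose size is $s=k+d_m$, and let $T$ be its random $k$-subset. In each coordinate with $z_{S_m}(j)>0$, we have $\sqrt{z_T(j)}\ge z_T(j)/\sqrt{z_{S_m}(j)}$. Using also $f(S_m)\le2\sqrt s$,

$$\mathbb E[f(T)\mid S_m]\ge\frac ks f(S_m)\ge f(S_m)-\frac{2d_m}{\sqrt k}\ge f(S_m)-\frac{d_m^2}k-1.$$

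Together with (4), this gives $\mathbb Ef(T)\ge\mathrm{OPT}-6$. Under (A1), $\mathrm{OPT}\ge0.9818\sqrt k$, and the ratio follows. This proves Theorem 4.5. □

GFC_pace reads its whole stream. The next algorithm needs no shuffling and terminates early, but it caches and revisits the patterns that it has verified.

### 4.4 Discovery by Spawning and Swapping

THEOREM 4.7. *Assume (A2) and (A3), and let $0<\epsilon\le\frac12$. There is a deterministic algorithm that returns $k$ candidates $S$ with*

$$f(S)\ge(1-\epsilon)\mathrm{OPT}-\tfrac32.$$

*It verifies $O(kD\log\frac1\epsilon)$ patterns, each once, and runs in $O(kD\log\frac1\epsilon\cdot(\tau+kN))$ time. If (A1) also holds, its ratio is at least $\max\{0.88,\ 1-\epsilon-1.6/\sqrt k\}$.*

Let $\mathsf{Front}(S)$ consist of the candidates outside $S$ that extend the root or a member of $S$ by one edge. It has at most $(|S|+1)D$ members.

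LEMMA 4.8 [DOMINATION]. *Under (A2) and (A3), for every $S\subseteq\mathcal C$ and every candidate $o\notin S$, some $\psi\in\mathsf{Front}(S)$ satisfies $p_\psi\ge p_o$ and $a_\psi\ge a_o$ coordinatewise.*

PROOF. On a chain from the root to $o$, take the first candidate $\psi$ outside $S$. It belongs to $\mathsf{Front}(S)$. Since $o$ equals or refines $\psi$, we have $A_o\subseteq A_\psi$, and (A3) gives $w_o\le w_\psi$. □

**Algorithm.** GFC_swap starts from rules of largest support and then exchanges one rule at a time. When a rule first enters $S$, its extensions are verified and cached.

```
Algorithm GFC_swap
Input:  graph G, training facts, thresholds, integer k, accuracy ε.
Output: k rules.
1. S := ∅;
2. repeat k times: add to S a rule of largest support in Front(S);
3. repeat ⌈k ln(1/ε)⌉ times:
4.     if Front(S) = ∅ then return S;
5.     ψ := a rule in Front(S) maximizing mg(ψ, S);
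6.     φ := a rule in S minimizing ml(φ, S);
7.     if mg(ψ, S) ≤ ml(φ, S) then return S;
8.     S := (S \ {φ}) ∪ {ψ};
9. return S;
```

**Performance analysis.** Each of the $O(k\log\frac1\epsilon)$ iterations extends at most one new pattern, at cost $D\tau$. It also evaluates $O(kD)$ gains and losses, each in $O(N)$ time. The stated costs follow.

**Approximation ratio.** By Lemma 4.8, a return in line 4 means that $S=\mathcal C$, which is optimal. Otherwise put

$$g=\mathsf{mg}(\psi,S)-\mathsf{ml}(\varphi,S),\qquad \Lambda(S)=\mathrm{OPT}-f(S)-\tfrac32.$$

For an optimal set $O$, Lemma 4.3 with $c=1$ gives

$$\sum_{o\in O}\mathsf{mg}(o,S)-\sum_{\varphi'\in S}\mathsf{ml}(\varphi',S)\ge\Lambda(S).$$

Each rule in $O\cap S$ contributes at most zero to the left side. Pair the rules of $O\setminus S$ with those of $S\setminus O$. By Lemma 4.8 and the choices in lines 5 and 6, each pair contributes at most $g$. Hence

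$$\Lambda(S)\le k\max\{g,0\}.$$

A return in line 7 therefore has $\Lambda(S)\le0$. A swap increases $f$ by

$$\mathsf{mg}(\psi,S\setminus\{\varphi\})-\mathsf{ml}(\varphi,S)\ge g>0.$$

Thus each swap multiplies $\max\{\Lambda(S),0\}$ by at most $1-1/k$. This quantity starts at most OPT, so it ends at most $\epsilon\,\mathrm{OPT}$.

Under (A1), dividing by $\mathrm{OPT}\ge0.9818\sqrt k$ gives the ratio $1-\epsilon-1.6/\sqrt k$. By Lemma 4.8, line 2 selects $k$ candidates of largest support. Swaps only improve the score, so the bound $0.88$ from Section 4.2 holds as well. This proves Theorem 4.7. □

COROLLARY 4.9. *Under (A1)–(A3), for every $k$ and $0<\epsilon<1$, ratio $1-\epsilon$ can be achieved deterministically in time $(2D/\epsilon)^{O(1/\epsilon^2)}\,\mathrm{poly}(k,N,\tau)$.*

PROOF. If $k\ge(3.2/\epsilon)^2$, run GFC_swap with accuracy $\epsilon/2$.

Otherwise we solve the problem exactly. Consider an optimal set $O$ with the fewest edges in total, and a chain from the root to any $o\in O$. If the chain contained a candidate outside $O$, replacing $o$ by that candidate would reduce the number of edges without lowering $f$. Hence all these chains lie in $O$. It follows that $O$ can be built from the empty set by $k$ additions from the current frontier. There are at most $(kD)^k$ such sequences, and we try them all. □

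**Remarks.** If $\mathcal C$ is given as a list, we can replace $\mathsf{Front}(S)$ by $\mathcal C\setminus S$. The score guarantees of Theorem 4.7 then hold without (A2) and (A3), in time polynomial in the size of the list and $\log\frac1\epsilon$.

The additive bounds use only the fact that the vector entries lie in $[0,1]$. They therefore survive any other normalization of significance into $[0,1]$, provided that (A3) holds where it is required. In particular, they hold for diversity alone. Lemma 4.2 then gives $\mathrm{OPT}\ge\sigma^{3/2}\sqrt k$, so the losses $6$ and $\frac32$ are still relative errors of order $\sigma^{-3/2}/\sqrt k$.

## 5 LIMITS OF GFC DISCOVERY

Both lower bounds use single-edge patterns, label equality, and no confidence threshold. For $\delta\le\sigma/7$, the instances satisfy (A1)–(A3).

LEMMA 5.1 [REALIZATION]. *Given subsets $A_1,\dots,A_m$ of an $N$-element set, each of size at least $\sigma N$, one can construct in polynomial time an instance with $b=1$ whose candidates are exactly $m$ rules covering these subsets. Every candidate has $n_\varphi=\frac12$.*

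PROOF. For each element $t$, create a true fact $\langle v_t,r,v'_t\rangle$ on new nodes labeled $x$ and $y$. For each $i$, create a node $u_i$ with a label of its own. Add an edge labeled $e\ne r$ from $v_t$ to $u_i$ whenever $t\in A_i$. Create two false facts on new nodes, and join the subject of just one of them to every $u_i$ in the same way.

Patterns contain no copy of $r(x,y)$. Thus the only single-edge patterns of positive support join the anchor $x$ to the label of some $u_i$. The $i$th such pattern covers $A_i$ and one false fact. □

### 5.1 Polynomial Time

We use the following form of Feige's theorem [9]. The input is an integer $k$ and a family of subsets of a set $U$, each of size $|U|/k$. For every fixed $\eta>0$, it is NP-hard to distinguish the case in which $k$ of the sets partition $U$ from the case in which any $k$ sets cover at most $(1-1/e+\eta)|U|$ elements. The equal sizes and the exact partition are also explicit in the reduction of [6, Section 3.2], applied to ordinary coverage. We choose $\eta$ so that $1-1/e+\eta=0.64$.

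THEOREM 5.2. *With $k$ part of the input, no deterministic polynomial-time algorithm has ratio $1-1/(30\sqrt k)$ unless P = NP. No randomized polynomial-time algorithm has this expected ratio unless NP = RP.*

PROOF. Let $C_1,\dots,C_m$ be the given sets. Take a set $H$ of $|U|$ new elements and apply Lemma 5.1 to the subsets $H\cup C_i$ of $H\cup U$, with $\sigma=\frac12$. All rules have the same support $p=\frac12(1+1/k)$ and the same significance $w$.

For a selection $S$ of $k$ rules, let $c_u$ count the selected sets containing $u\in U$. Then $\sum_uc_u=|U|$, and

$$f(S)=\sqrt{kw}+\frac{\sqrt{kp}}2+\frac{\sqrt p}2\cdot\frac1{|U|}\sum_{u\in U}\sqrt{c_u}.$$

For a partition, the last average is 1. If the selected sets cover at most $0.64|U|$ elements, it is at most $0.8$ by the Cauchy–Schwarz inequality. The two scores differ by at least $0.1\sqrt p>0.07$.

Since $\mathrm{OPT}\le2\sqrt k$, an algorithm with the stated ratio loses at most $1/15<0.07$. When a partition exists, it must therefore return sets covering more than $0.64|U|$ elements, which distinguishes the two cases. A randomized algorithm does so with probability at least $0.04$, by Markov's inequality. □

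Together with Theorem 4.7 for $\epsilon=1/(2\sqrt k)$, this shows that under (A1)–(A3) the best polynomial-time ratio is $1-\Theta(1/\sqrt k)$, unless P = NP.

### 5.2 One Pass in Arbitrary Order

Here an algorithm learns about $G$ only through the stream, which gives each rule with its covered facts. It must always return rules from the stream. GFC_heap and GFC_pace both fit this model.

In the INDEX problem, Alice holds $\xi\in\{0,1\}^L$, and Bob holds an index $j$ and must output $\xi_j$. Any randomized one-way protocol with success probability $2/3$ sends $\Omega(L)$ bits [13].

THEOREM 5.3. *Let $k$ be divisible by 4, and let $m=k(L+1)$ with $L\ge2$. Any single-pass algorithm with expected ratio at least $0.983$ on every stream of $m$ candidates uses $\Omega(m/k)$ bits of memory. This holds even if $m$ is known and $N=O(\log L)$.*

PROOF. Fix $2L$ sets $C_{i,0},C_{i,1}\subseteq\Gamma^+$, for $1\le i\le L$, each of size $0.4N$, with all pairwise intersections in $[0.159N,0.161N]$. Random sets have this property with positive probability for some $N=O(\log L)$ with $N\ge10$, by Hoeffding's inequality for sampling without replacement [14] and a union bound.

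For each $i$, Alice streams $k$ distinct rules covering $C_{i,\xi_i}$. She sends the memory state to Bob. Put $C=C_{j,1}$. Bob streams $k$ distinct rules covering $\Gamma^+\setminus C$. Lemma 5.1 realizes this stream with $\sigma=0.4$. By Lemma 4.1, the significance term of any solution is at least $0.9999\sqrt k$.

Suppose that $\xi_j=1$. Taking $k/4$ rules that cover $C$ and $3k/4$ of Bob's rules gives

$$\mathrm{OPT}\ge\big(0.9999+0.4\sqrt{0.1}+0.6\sqrt{0.45}\big)\sqrt k>1.5288\sqrt k.$$

Now let $S$ be a solution with none of the rules for $C_{j,1}$, and suppose that it uses $\alpha k$ of Alice's rules. Each of these covers at most $0.161N$ facts in $C$ and at most $0.241N$ facts outside $C$. Hence

$$\frac1N\sum_{t\in C}z_S(t)\le0.0644\,\alpha k,\qquad \frac1N\sum_{t\notin C}z_S(t)\le(0.36-0.2636\,\alpha)k.$$

Apply the Cauchy–Schwarz inequality within each of the two regions, and then to their sum:

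$$\frac{\mathsf{div}(S)}{\sqrt k}\le\sqrt{0.02576\,\alpha}+\sqrt{0.216-0.15816\,\alpha}\le\sqrt{0.216\Big(1+\frac{0.02576}{0.15816}\Big)}<0.5012.$$

Thus $f(S)<1.5012\sqrt k<0.982\,\mathrm{OPT}$.

An algorithm with expected ratio $0.983$ must therefore return a rule for $C_{j,1}$ with probability at least $1/18$ when $\xi_j=1$. When $\xi_j=0$, it never does, because no such rule is in the stream. Twenty independent runs solve INDEX with probability above $2/3$. The memory is therefore $\Omega(L)=\Omega(m/k)$. □

## 6 CONCLUSION

The rounded coverage of GFCs is much easier to optimize than a general submodular function. For a small rounding constant, a single pass achieves $0.88$ in any order, and $1-O(1/\sqrt k)$ in expectation in random order with known length. Under (A2) and (A3), spawning with swaps achieves an error of the same order while extending $O(k\log k)$ patterns. That order is optimal unless P = NP.

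The exact one-pass ratio in arbitrary order remains open between $0.88$ and $0.983$. Our results concern the selection score. Whether the improved selections also improve fact checking accuracy is an experimental question that we have not studied.
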